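\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\KL}{KL}
\newcommand{\KLinf}{\mathrm{KL}_{\inf}}
\newcommand{\what}{\widehat}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of the Law of the Iterated Logarithm for $\KLinf$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantity $\KLinf$, used throughout bandit theory and sequential testing, is the smallest relative entropy at which the mean of a distribution can be raised to a given level. Ram and Ramdas recently proved an exact law of the iterated logarithm for its empirical version, for bounded data and for unbounded data inside a slowly growing envelope. This paper gives a short proof of their theorem in full generality. For a law of variance $v$ on an interval of length $R$, raising the mean by $\Delta<v/R$ costs between $\Delta^2/(2(v+R\Delta))$ and $\Delta^2/(2(v-R\Delta))$. The lower bound is one application of the Cauchy--Schwarz inequality, with no variational formula, dual variable or third-order expansion. The theorem follows by substituting the classical law for the sample mean.
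\end{abstract}

\section{Introduction}

Let $X_1,X_2,\dots$ be i.i.d.\ real random variables with mean $\mu$ and variance $\sigma^2\in(0,\infty)$. Write $\what P_t$ for the empirical law of the first $t$ of them, and $\what\mu_t$ and $\what\sigma_t^2$ for its mean and variance. For a compact interval $I$, a probability measure $\nu\in\mathcal P(I)$ and a real number $m$, set
\[
\KLinf^I(\nu,m):=\inf\Big\{\KL(\nu\|Q):\ Q\in\mathcal P(I),\ \int x\,dQ(x)\ge m\Big\},
\]
where $\KL(\nu\|Q)=\infty$ unless $\nu\ll Q$, and $\inf\emptyset=\infty$.

The law of the iterated logarithm (LIL) of \citet{HW}, applied to the variables $\mu-X_i$, states that
\begin{equation}\label{eq:HW}
\limsup_{t\to\infty}\frac{\mu-\what\mu_t}{a_t}=1\quad\text{almost surely},
\qquad a_t:=\sqrt{\frac{2\sigma^2\log\log t}{t}}.
\end{equation}
Starting from \eqref{eq:HW}, \citet{RR} proved that $t\,\KLinf^I(\what P_t,\mu)/\log\log t$ has upper limit $1$ almost surely. Their Theorem~3 treats data in a fixed interval $I=[a,b]$. Their Theorem~6 treats unbounded data, with $I=[-B_t,B_t]$ an envelope that eventually contains the sample and satisfies $B_t=o(\sqrt{t/\log\log t})$.

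We obtain both results from one deterministic estimate. If $I$ has length $R$, and $\nu$ has mean $\bar\mu$ and variance $v$, then with $\Delta:=(m-\bar\mu)_+$,
\begin{equation}\label{eq:sandwich}
\frac{\Delta^2}{2(v+R\Delta)}\ \le\ \KLinf^I(\nu,m)\ \le\ \frac{\Delta^2}{2(v-R\Delta)}
\qquad\text{whenever } R\Delta<v.
\end{equation}
The interval enters only through the product $R\Delta$, which the envelope condition sends to zero. Apart from \eqref{eq:HW} and the strong law of large numbers, both of which the original proof also takes as given, the argument is self-contained.

\paragraph{Related Work.}
The functional $\KLinf$ appears in the bandit lower bound of \citet{BK}. It is usually studied through the dual formula of \citet{HT}, which expresses it as a maximum over $\lambda$ of $\int\log(1+\lambda(m-x))\,d\nu(x)$. Expanding this logarithm is the classical method of empirical likelihood \citep{Owen}. The same expression is the optimal log-wealth in betting on bounded data, where Bernstein-type bounds and iterated-logarithm guarantees are known \citep{OJ,AR}.

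The only earlier proof of the exact LIL that we know of is that of \citet{RR}. We keep two of their ideas: comparing $\KLinf$ with $\Delta^2/(2v)$, and using an affine tilt of $\nu$ for the upper bound. Their lower bound takes the dual route. It applies the inequality of \citet{DV} to a logarithmic test function, selects a multiplier and checks that it is admissible, expands the logarithm, and controls error terms of orders $\Delta^3$ and $\Delta^4$. It is then carried out again, with a different remainder estimate, for growing envelopes. Section~\ref{sec:lower} replaces all of these steps.

Our tools are also old. Lemma~\ref{lem:chi} is folklore; a Bernoulli form of its lower half is the local Pinsker inequality in \citet{GMS}. Bounding a shift in mean by a variance times a $\chi^2$ divergence is the argument of \citet{Ham} and \citet{CR}, and \citet{BV} use Cauchy--Schwarz to bound a weighted total variation distance by relative entropy. The closest relatives of our lower bound are the transportation inequalities of \citet{TM} and the second-order lemmas of \citet{Wang}, which control a difference of means by a divergence and variance terms. The LIL calls for a version that involves only the variance under $\nu$ and has the exact leading constant. Our contribution is the observation that this version has a direct proof of a few lines, and that it settles the bounded and unbounded cases together.

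Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two halves of \eqref{eq:sandwich}, and Section~\ref{sec:lil} deduces the LIL. Appendix~\ref{sec:omitted} contains the calculus behind the one lemma.

\section{An Upper Bound for $\KLinf$}\label{sec:upper}

Nothing is random in this section or the next. Fix a compact interval $I$ of length $R>0$, a law $\nu\in\mathcal P(I)$ with mean $\bar\mu$ and variance $v$, and a target $m\in\mathbb R$. Put $\Delta:=(m-\bar\mu)_+$ and $Z(x):=x-\bar\mu$, so that
\[
\int Z\,d\nu=0,\qquad \int Z^2\,d\nu=v,\qquad |Z|\le R\ \text{ on } I.
\]

\begin{theorem}\label{thm:upper}
If $R\Delta<v$, then
\[
\boxed{\ \KLinf^I(\nu,m)\le\frac{\Delta^2}{2(v-R\Delta)}.\ }
\]
\end{theorem}

Relative entropy has the form of half a $\chi^2$ divergence whose denominator lies between the two densities. This is the only property of it that either bound uses.

\begin{lemma}\label{lem:chi}
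Let the probability measures $\nu$ and $Q$ have densities $p\ge0$ and $q>0$ with respect to a measure $\rho$. Then
\[
\int\frac{(q-p)^2}{\max(p,q)}\,d\rho\ \le\ 2\KL(\nu\|Q)\ \le\ \int\frac{(q-p)^2}{\min(p,q)}\,d\rho,
\]
where the last integrand is $+\infty$ on $\{p=0\}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $q:=1+\Delta Z/v$, so that $\min(1,q)\ge1-R\Delta/v>0$ on $I$. The measure $dQ:=q\,d\nu$ has mass $1$ and mean $\bar\mu+\int Zq\,d\nu=\bar\mu+\Delta\ge m$, so it is feasible. Lemma~\ref{lem:chi} with $\rho=\nu$ and $p=1$ gives
\[
2\KL(\nu\|Q)\le\frac{\int(\Delta Z/v)^2\,d\nu}{1-R\Delta/v}=\frac{\Delta^2}{v-R\Delta}.\qedhere
\]
\end{proof}

\section{A Matching Lower Bound for $\KLinf$}\label{sec:lower}

The lower bound differs from the upper bound by one sign.

\begin{theorem}\label{thm:lower}
If $v>0$, then
\[
\boxed{\ \KLinf^I(\nu,m)\ge\frac{\Delta^2}{2(v+R\Delta)}.\ }
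\]
\end{theorem}

A general competitor $Q$ may put mass where $\nu$ has none, and its variance may be much larger than $v$. We therefore track the total mass moved, weighted by its distance from $\bar\mu$. This single quantity controls both the gain in mean and the gain in second moment.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $\Delta>0$, and need only consider feasible $Q$ with $\nu\ll Q$. Let $p:=d\nu/dQ$ and
\[
D:=\int|Z|\,|1-p|\,dQ\ \ge\ \int Z\,dQ-\int Z\,d\nu\ \ge\ \Delta.
\]
Note that $D\le2R$ is finite. By Cauchy--Schwarz,
\[
D^2\ \le\ \int\frac{(1-p)^2}{\max(p,1)}\,dQ\ \int Z^2\max(p,1)\,dQ\ \le\ 2\KL(\nu\|Q)\,(v+RD).
\]
The first factor was bounded by Lemma~\ref{lem:chi} with $\rho=Q$ and $q=1$, and the second by $\max(p,1)\le p+|1-p|$ and $Z^2\le R|Z|$. Dividing by $D^2$ and using $D\ge\Delta$ gives
\[
1\le2\KL(\nu\|Q)\Big(\frac{v}{\Delta^2}+\frac{R}{\Delta}\Big),
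\]
which is the claim.
\end{proof}

\section{The Law of the Iterated Logarithm: The Bounded Case and Beyond}\label{sec:lil}

Since \eqref{eq:sandwich} holds for every interval, we may let the interval change with $t$.

\begin{theorem}\label{thm:lil}
Let $X_1,X_2,\dots$ be i.i.d.\ with mean $\mu$ and variance $\sigma^2\in(0,\infty)$. Let $I_t$ be compact intervals of lengths $R_t=o(\sqrt{t/\log\log t})$ such that, almost surely, $X_1,\dots,X_t\in I_t$ for all large $t$. Then
\[
\boxed{\ \limsup_{t\to\infty}\frac{t\,\KLinf^{I_t}(\what P_t,\mu)}{\log\log t}=1\quad\text{almost surely.}\ }
\]
\end{theorem}

The choice $I_t=[a,b]$ gives Theorems~1 and~3 of \citet{RR}, and the choice $I_t=[-B_t,B_t]$ gives their Theorem~6.

\begin{proof}[Proof of Theorem~\ref{thm:lil}]
Put $\Delta_t:=(\mu-\what\mu_t)_+$. The following statements all hold almost surely. By \eqref{eq:HW}, $\limsup_t\Delta_t/a_t=1$. Since $R_ta_t\to0$, it follows that $R_t\Delta_t\to0$. By the strong law, $\what\sigma_t^2\to\sigma^2>0$. Hence for all large $t$ we have $\what P_t\in\mathcal P(I_t)$ and $R_t\Delta_t<\what\sigma_t^2$, so Theorems~\ref{thm:upper} and~\ref{thm:lower} apply with $\nu=\what P_t$ and $m=\mu$. Multiplied by $t/\log\log t=2\sigma^2/a_t^2$, they read
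\begin{equation}\label{eq:final}
\frac{\sigma^2}{\what\sigma_t^2+R_t\Delta_t}\Big(\frac{\Delta_t}{a_t}\Big)^2
\ \le\ \frac{t\,\KLinf^{I_t}(\what P_t,\mu)}{\log\log t}\ \le\
\frac{\sigma^2}{\what\sigma_t^2-R_t\Delta_t}\Big(\frac{\Delta_t}{a_t}\Big)^2 .
\end{equation}
Both prefactors tend to $1$, and $(\Delta_t/a_t)^2$ has upper limit $1$.
\end{proof}

\section{Conclusion}

The exact LIL for $\KLinf$ is the LIL for the sample mean inserted into the deterministic estimate \eqref{eq:sandwich}. The proof also recovers the local equivalence of \citet{RR},
\[
\KLinf^{I_t}(\what P_t,\mu)=(1+o(1))\,\frac{(\mu-\what\mu_t)_+^2}{2\what\sigma_t^2}\quad\text{almost surely},
\]
with the error made explicit in \eqref{eq:final}. Because the argument treats one sample path at a time, the intervals need not be nested or symmetric. They may even depend on the data, provided that the growth condition on $R_t$ holds almost surely.

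\begin{thebibliography}{99}

\bibitem[Agrawal and Ramdas(2026)]{AR}
S.~Agrawal and A.~Ramdas.
Cover meets Robbins while betting on bounded data: $\ln n$ regret and almost sure $\ln\ln n$ regret.
arXiv:2604.20172, 2026.

\bibitem[Bolley and Villani(2005)]{BV}
F.~Bolley and C.~Villani.
Weighted Csisz\'ar--Kullback--Pinsker inequalities and applications to transportation inequalities.
\emph{Annales de la Facult\'e des Sciences de Toulouse}, 14(3):331--352, 2005.

\bibitem[Burnetas and Katehakis(1996)]{BK}
A.~N. Burnetas and M.~N. Katehakis.
Optimal adaptive policies for sequential allocation problems.
\emph{Advances in Applied Mathematics}, 17(2):122--142, 1996.

\bibitem[Chapman and Robbins(1951)]{CR}
D.~G. Chapman and H.~Robbins.
Minimum variance estimation without regularity assumptions.
\emph{Annals of Mathematical Statistics}, 22(4):581--586, 1951.

\bibitem[Donsker and Varadhan(1975)]{DV}
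M.~D. Donsker and S.~R.~S. Varadhan.
Asymptotic evaluation of certain Markov process expectations for large time, I.
\emph{Communications on Pure and Applied Mathematics}, 28(1):1--47, 1975.

\bibitem[Garivier et~al.(2019)]{GMS}
A.~Garivier, P.~M\'enard, and G.~Stoltz.
Explore first, exploit next: The true shape of regret in bandit problems.
\emph{Mathematics of Operations Research}, 44(2):377--399, 2019.

\bibitem[Hammersley(1950)]{Ham}
J.~M. Hammersley.
On estimating restricted parameters.
\emph{Journal of the Royal Statistical Society, Series B}, 12(2):192--240, 1950.

\bibitem[Hartman and Wintner(1941)]{HW}
P.~Hartman and A.~Wintner.
On the law of the iterated logarithm.
\emph{American Journal of Mathematics}, 63(1):169--176, 1941.

\bibitem[Honda and Takemura(2010)]{HT}
J.~Honda and A.~Takemura.
An asymptotically optimal bandit algorithm for bounded support models.
In \emph{Conference on Learning Theory}, pages 67--79, 2010.

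\bibitem[Orabona and Jun(2024)]{OJ}
F.~Orabona and K.-S. Jun.
Tight concentrations and confidence sequences from the regret of universal portfolio.
\emph{IEEE Transactions on Information Theory}, 70(1):436--455, 2024.

\bibitem[Owen(1988)]{Owen}
A.~B. Owen.
Empirical likelihood ratio confidence intervals for a single functional.
\emph{Biometrika}, 75(2):237--249, 1988.

\bibitem[Ram and Ramdas(2026)]{RR}
A.~Ram and A.~Ramdas.
An asymptotic law of the iterated logarithm for $\KLinf$.
arXiv:2602.05259, 2026.

\bibitem[Talebi and Maillard(2018)]{TM}
M.~S. Talebi and O.-A. Maillard.
Variance-aware regret bounds for undiscounted reinforcement learning in MDPs.
In \emph{Algorithmic Learning Theory}, 2018. arXiv:1803.01626.

\bibitem[Wang et~al.(2024)]{Wang}
K.~Wang, O.~Oertell, A.~Agarwal, N.~Kallus, and W.~Sun.
More benefits of being distributional: Second-order bounds for reinforcement learning.
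In \emph{International Conference on Machine Learning}, 2024. arXiv:2402.07198.

\end{thebibliography}

\appendix
\section{Omitted Proof}\label{sec:omitted}

\begin{proof}[Proof of Lemma~\ref{lem:chi}]
For numbers $p\ge0$ and $q>0$, with $0\log0=0$,
\[
p\log\frac pq-p+q=\int_q^p\frac{p-s}{s}\,ds=\int_{\min(p,q)}^{\max(p,q)}\frac{|p-s|}{s}\,ds .
\]
In the last integral the numerator integrates to $(q-p)^2/2$, and the denominator lies between $\min(p,q)$ and $\max(p,q)$. Therefore
\[
\frac{(q-p)^2}{\max(p,q)}\ \le\ 2\Big(p\log\frac pq-p+q\Big)\ \le\ \frac{(q-p)^2}{\min(p,q)} .
\]
Integrate with respect to $\rho$ and use $\int p\,d\rho=\int q\,d\rho=1$.
\end{proof}

\end{document}
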